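# Sharp $d^2\log^2(1/\varepsilon)$ Bounds for Reading Gradients and Cutting Planes at High Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

A cutting-plane method in dimension $d$ reaches high accuracy $\varepsilon=2^{-L}$ by reading $O(dL)$ vectors of $O(dL)$ bits each. Earlier lower bounds of order $L^2$ force the algorithm to read complete replies or their prefixes. We remove this requirement and show that reading everything is optimal up to an absolute constant. For every $d\ge2$ and all sufficiently small $\varepsilon$, a randomized algorithm that minimizes smooth convex functions from gradient digits alone must read $\Omega(d^2L^2)$ digits. This holds with random access to all positions up to $\varepsilon^{-c}$ and with free computation, memory, and query writing. On fixed objectives, with digit positions bounded by $2^{o(\sqrt n)}$, the optimal every-round rate after $n$ reads is $\exp[-\Theta(\sqrt n/d)]$. For convex feasibility with worst-case separating normals, $d\ge3$, and $\varepsilon\le d^{-C}$, the bound $\Omega(d^2L^2)$ holds for *every* encoding of normals into $O(dL)$ bits. In this range it closes the gap between $d^2L$ and $d^2L^2$ for the bit oracle. The results on smooth minimization do not cover digits of function values.

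## 1 Introduction

Write $L=\log_2(1/\varepsilon)$. At high accuracy, cutting-plane methods use $O(dL)$ gradients, each to $O(L)$ digits per coordinate. They read $O(d^2L^2)$ bits to produce an answer of $O(dL)$ bits. Much of this reading looks wasteful: late in a run the leading digits might be predictable, and a few well-chosen digits might determine the next cut.

Anonymous (2026) proved that order $L^2$ is optimal in fixed dimension for deterministic programs that must consume every useful reply in full. Equivalently, the best rate after $n$ bit actions is $\exp[-\Theta(\sqrt n)]$. The hard instance there is one-dimensional, and bisection solves it from one sign bit per call, so the cost comes from the protocol. That paper leaves open the effect of selective reading, the effect of randomization, and the dependence on $d$. We settle all three for the cost of reading gradients.

**Contributions.** The constants $c,C$ below are absolute.

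- **A lower bound under random access.** For $d\ge2$ and $\varepsilon\le\varepsilon_0(d)$, randomized smooth convex minimization needs $cd^2L^2$ gradient digits, even if any digit up to position $\varepsilon^{-c}$ can be read at unit cost. The digits are those of the exact gradient.
- **The sharp fixed-instance rate.** For $d\ge2$ and digit positions up to $2^{o(\sqrt n)}$, the optimal exponent is $\Theta(\sqrt n/d)$. The lower bound holds almost surely along a subsequence, on one fixed objective.
- **A lower bound for every number format.** For separation oracles with $d\ge3$ and $\varepsilon\le d^{-C}$, any encoding of normals into $M$ bits requires $cd^2L^2/\log_2(2+M/(dL))$ reads. In particular, floating-point, residue, and hashed formats of length $O(dL)$ save at most a constant factor.

## 2 Related Work

We compare earlier results by what the algorithm may ask about a reply and by what it is charged.

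### 2.1 Upper Bounds

Center-of-gravity localization with rounded gradients gives square-logarithmic bit bounds (Tsitsiklis & Luo, 1987). Basu et al. (2023, Theorem 11) obtained $O(d^2\log^2(d/\varepsilon))$ for an oracle that returns one requested digit. Anonymous (2026) attained $O_d(L^2)$ while also charging for arithmetic. Our upper bound is a variant of the classical argument, included to show sharpness.

If the algorithm may ask for the sign of any directional derivative, then $O_d(L)$ answers suffice (Karabag et al., 2021). The second factor $L$ in our bounds therefore comes from the encoding being fixed in advance.

### 2.2 Lower Bounds

The lower bound of $\Omega(dL)$ calls goes back to Nemirovski & Yudin (1983). Braun et al. (2017) proved a distributional version for all local oracles, and Obozov & Gasnikov (2026) treat smooth objectives. The square-logarithmic lower bounds of Tsitsiklis & Luo (1987) and Anonymous (2026) charge for prefixes and for complete replies, respectively.

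For individually addressed digits, the best earlier bound known to us is $\Omega(d^2L)$, for deterministic feasibility algorithms (Basu et al., 2025, Theorem 3). That bound holds even when a query returns a whole coordinate, so it does not reflect the cost of precision. Kerger (2026) proved a nearly quadratic lower bound in $d$ for exact function values.

Our proofs draw on several known ideas. Hiding a message in a random element of a coset is the principle of the wire-tap channel of Ozarow & Wyner (1984). Lemma 6 is a real-variable relative of the leftover hash lemma (Impagliazzo et al., 1989), and we combine it with counting in the style of bit-probe lower bounds (Miltersen, 1993). Steep directions spanning a random subspace appear in memory lower bounds (Marsden et al., 2022). Lemma 5 adapts the perturbed nested-cube instances of Braun et al. (2017). Fixed-instance quantifiers appear in Sikorski & Trojan (1990) and Anonymous (2026).

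## 3 Problem Setup and Computational Model

Algorithms may be randomized, and only reads are charged. The symbols $c,C$ denote positive absolute constants, and $C_d$ denotes a constant depending only on $d$. Their values may change between occurrences. Unmarked norms are Euclidean, and $\operatorname{sgn}0=1$.

### 3.1 Gradient Probes

Let $\mathcal F_d$ be the class of convex $F:\mathbb R^d\to\mathbb R$ with $1$-Lipschitz gradient and a minimizer in the unit ball. Write $F^*=\min F$. In each round the algorithm chooses $x\in\mathbb R^d$, a coordinate $i$, and a shift $s\in\mathbb R$. With $g=\partial_iF(x)$, it receives one of the bits

$$\mathbf 1\{g+s\ge0\}\qquad\text{or}\qquad\lfloor2^j(g+s)\rfloor\bmod2\quad(j\in\mathbb Z).$$

This is a *probe*, of *depth* $0$ or $j$ respectively. In the lower bounds, the algorithm may also prescribe the answers at the jump points of these functions. Its report after round $n$ is $z_n$.

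Ordinary digits correspond to $s=0$. A sign-magnitude digit of $g$ rounded to the nearest multiple of $2^{-p}$ costs at most two probes of depth at most $p$. Thus probes cover selective reading of the nearest-grid gradient fields of Anonymous (2026).

### 3.2 Encoded Separating Normals

A feasibility instance is a closed convex set $K\subseteq[-1,1]^d$ that contains an $\ell_\infty$-ball of radius $\varepsilon$, together with a normal $g(x)$ for each rational $x\notin K$. The normals satisfy

$$\|g(x)\|_\infty=1,\qquad\langle g(x),x-\bar x\rangle>0\quad(\bar x\in K).$$

A *format* is any map $\mathrm{enc}:\mathbb R^d\to\{0,1\}^M$. It may depend on $d$ and $\varepsilon$. A *read* specifies a rational $x$ and an index. If $x\in K$, the algorithm succeeds. Otherwise it receives the indexed bit of $\mathrm{enc}(g(x))$. The *bit oracle* instead returns any requested sign or binary digit of $g(x)$, at unlimited depth.

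## 4 Main Results

**Theorem 1 (Upper bound).** *Let $d\ge2$. There is a deterministic algorithm that reads ordinary gradient digits, of depth $O(\sqrt n)$ in round $n$, with the following guarantee. For every convex $F$ with Lipschitz gradient and a minimizer,*

$$F(z_n)-F^*\le\exp(-c\sqrt n/d)$$

*for all sufficiently large $n$. On $\mathcal F_d$ it reaches any accuracy $\varepsilon\le1/d$ within $Cd^2L^2$ probes. For such $\varepsilon$, feasibility can be solved with $Cd^2L^2$ reads of the bit oracle.*

**Theorem 2 (Gradient-digit lower bound).** *Let $d\ge2$ and $\varepsilon\le\varepsilon_0(d)$. Suppose that an algorithm makes at most $T$ probes, each of depth at most $\varepsilon^{-c}$. If for every $F\in\mathcal F_d$ it reports a point with gap at most $\varepsilon$ with probability at least $1/2$, then*

$$T\ge c\,d^2L^2.$$

**Theorem 3 (Fixed-instance lower bound).** *Let $d\ge2$. Consider an algorithm whose first $n$ probes have depth at most $P(n)$, where $\log P(n)=o(\sqrt n)$. There are one convex $F$, with $1$-Lipschitz gradient and a minimizer, and rounds $n_j\to\infty$ such that, almost surely,*

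$$F(z_{n_j})-F^*\ge\exp(-C\sqrt{n_j}/d)$$

*for all sufficiently large $j$.*

**Theorem 4 (Lower bound for every format).** *Let $d\ge3$ and $\varepsilon\le d^{-C}$. For every format of length $M$, an algorithm that solves every feasibility instance with probability at least $1/2$ within $T$ reads satisfies*

$$T\ge\frac{c\,d^2L^2}{\log_2\!\big(2+M/(dL)\big)}.$$

*For the bit oracle, $T\ge cd^2L^2$.*

In dimension one, bisection uses $O(L)$ probes. The assumption $d\ge2$ in Theorems 2 and 3 is therefore necessary.

## 5 Upper Bound: Localization with Rounded Gradients

*Proof of Theorem 1.* Run epochs $s=1,2,4,\dots$. Epoch $s$ starts from the cube $[-2^s,2^s]^d$ and makes $14sd$ steps. At the centroid $x$ of the current polytope, read the digits of depths $-3s-1,\dots,13s$ in every coordinate. Interpret them in two's complement as a vector $\tilde g$, and keep the points $w$ with $\langle\tilde g,x-w\rangle\ge0$. At the end of the epoch, report the query with the smallest $\|\tilde g\|$.

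Let $\nabla F$ be $\beta$-Lipschitz and let $x^*$ be a minimizer. Suppose that $2^s\ge\max\{8d,\beta,2\|x^*\|\}$. The cube has diameter at most $2^{2s}$, so $g=\nabla F(x)$ satisfies $\|g\|\le2^{3s}$ and $\|\tilde g-g\|\le2^{-12s}$. Smoothness and convexity give $\langle g,x-x^*\rangle\ge2^{-s}\|g\|^2$. If $\|g\|\ge2^{-4s}$ and $\|w-x^*\|\le2^{-6s}$, then

$$\langle\tilde g,x-w\rangle\ge2^{-s}\|g\|^2-2^{-6s}\|g\|-2^{-10s}>0.$$

If all queries had $\|g\|\ge2^{-4s}$, this ball around $x^*$ would survive the epoch. It occupies at least a fraction $2^{-9sd}$ of the cube. A cut through the centroid keeps at most a fraction $1-1/e$ of the volume (Grünbaum, 1960), and $(1-1/e)^{14}<2^{-9}$, a contradiction.

The report therefore has gradient norm at most $2^{1-4s}$ and gap at most $2^{-s}$. The epochs through $2s$ cost $O(d^2s^2)$ probes, which gives both statements about $F$.

For feasibility, read each coordinate of the normal to accuracy $\varepsilon/(4d)$. Every cut retains the $\ell_\infty$-ball of radius $\varepsilon/2$ concentric with the promised one. The same volume argument bounds the number of steps by $O(dL)$. □

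## 6 Lower Bound: Masking by a Steep Subspace

### 6.1 Construction Overview

Put $k=\lceil d/2\rceil$ and $m=\lfloor d/2\rfloor$, and split $x=(x',x'')\in\mathbb R^k\times\mathbb R^m$. Fix a matrix $A\in\mathbb R^{m\times k}$. A function of $y=x'+A^\top x''$ and $z=x''$ has gradient

$$(\alpha,\ A\alpha+h),$$

where $\alpha$ and $h$ are its gradients in $y$ and $z$.

We place a problem that needs $\Omega(dL)$ calls in the variable $z$, and we make $\alpha$ random and much larger than $h$. A complete reply reveals $h$ by subtraction. For a suitable $A$, however, $cdL$ bits of it reveal almost nothing about $h$, even to an algorithm that knows $A$. The two costs then multiply.

A separation oracle can choose a fresh $\alpha$ at every point. A smooth function cannot, and the algorithm might cancel the mask by comparing nearby gradients. We prevent this by adding random splines at many scales.

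### 6.2 Four Lemmas

The integer $\ell$ will be proportional to $L$. The first three lemmas are proved in the appendices.

**Lemma 5 (Hidden problem).** *Let $\ell\ge C\log_2(m+1)$. There are a random convex function $f:\mathbb R^m\to[-1,\infty)$ and a random point $z^\circ$ with these properties.*

*(a) The function $f$ is a finite maximum of affine functions with slopes in $\mathcal H=\{\pm4^{-q}e_i:0\le q<\ell,\ 1\le i\le m\}$. Moreover $f(z^\circ)\le-10\cdot2^{-6\ell}$, and $f(z)\le0$ implies $\|z\|_\infty\le2$.*

*(b) Let a ball query at $z$ return the restriction of $f$ to $z+[-2^{-7\ell},2^{-7\ell}]^m$. A procedure making at most $m\ell/5$ ball queries outputs a point with $f\le0$ with probability at most $2^{-\ell/6}$.*

**Lemma 6 (Masking).** *Let $n\ge1$ and $\ell\ge C\log_2(n+1)$. Let $A\in\mathbb R^{m\times n}$ be standard Gaussian, and let $b\sim N(0,s^2I_m)$ be independent of $A$, with $s\ge1$. For $a$ uniform on $[0,1]^n$, put*

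$$\pi_S(h)=\Pr_a[(a,Aa+b+h)\in S].$$

*Fix a family $\mathcal S$ of at most $2^{n\ell/6}$ Borel sets. Let $\Delta(h)$ be the maximum of $\sum_{S\in\mathcal P}|\pi_S(h)-\pi_S(0)|$ over pairwise disjoint subfamilies $\mathcal P\subseteq\mathcal S$. Then*

$$\mathbb E_{A,b}\,\Delta(h)\le C2^{-\ell/6}\qquad(\|h\|\le2^{-3\ell}).$$

The maximum is taken after $(A,b)$ is drawn, so the lemma applies to decision trees that depend on $A$.

Call two random objects *$(t,\kappa)$-close* if, for every adaptive strategy with at most $t$ probes or reads, the two laws of the answers are within total variation distance $\kappa$. It suffices to check deterministic strategies.

**Lemma 7 (Masking against shifted probes).** *There is an absolute $c_0\in(0,1/6]$ with the following property. Fix $d\ge2$, let $\ell$ be sufficiently large, and put $t=\lfloor c_0d\ell\rfloor$. There are a matrix $A\in\mathbb R^{m\times k}$ with entries bounded by $C_d$ and a random $\alpha\in[0,2]^k$ such that $u=(\alpha,A\alpha)$ satisfies the following for probes of depth at most $P$, for every integer $P\ge0$.*

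*(a) If every probed number is perturbed by at most $\delta\le1$, the answers of a $t$-probe strategy on $u$ change with probability at most $C_d2^{t+P}\delta$.*

*(b) If $\|h\|\le2^{-5\ell}$, then $u$ and $u+(0,h)$ are $\big(t,\ C_d(P+t)2^{-c_0\ell}\big)$-close.*

**Lemma 8 (Deferred opening).** *An algorithm makes at most $T$ probes or reads to countably many independent boxes. Each box has a true law and a reference law, and these are $(t,\kappa)$-close. Then the run can be simulated within total variation distance $T\kappa$ by a procedure that answers the first $t$ probes to each box from its reference law. The procedure needs the true law of a box only at that box's $(t+1)$st probe.*

*Proof.* After the first $t$ probes to a box, answer from its true law conditioned on the earlier answers. If the condition has probability zero, answer arbitrarily.

Let hybrid $n$ treat the first $n$ visited boxes in this way and all others truthfully. To compare hybrids $n-1$ and $n$, condition on the history before the $n$th box is first visited and on all randomness used outside that box. The probes to the box then form a single strategy. Its first $t$ answers differ in law by at most $\kappa$, and the rest of the run is generated by the same rule in both hybrids. Sum over $n\le T$. □

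We say that a box is *opened* at its $(t+1)$st probe. At most $T/(t+1)$ boxes are opened.

### 6.3 Separating Normals in an Arbitrary Format

*Proof of Theorem 4.* Put $\ell=\lfloor L/12\rfloor$, so that $\ell$ exceeds a large multiple of $\log_2d$. Draw $f$ from Lemma 5. For a matrix $A$ with entries bounded by $2^{\ell/2}$, to be chosen below, set

$$y=2^\ell(x'+A^\top x''),\qquad z=2^\ell x'',$$

$$K=\{x:\|y\|_\infty\le2^{-10\ell},\ \|z-z^\circ\|_\infty\le2^{-10\ell}\}.$$

This set lies in $[-1,1]^d$ and contains an $\ell_\infty$-ball of radius $2^{-12\ell}\ge\varepsilon$. On it, $f(z)\le-2^{-6\ell}$.

**1. The normals.** Outside $[-1,1]^d$, use a coordinate normal of the cube. For a rational $x$ in the cube, let $i$ be the first index maximizing $|y_i|$. Independently for each $x$, draw $\alpha\in\mathbb R^k$ with $\alpha_i=k\operatorname{sgn}y_i$ and all other coordinates uniform on $[0,1]$. Then $\langle\alpha,y\rangle\ge0$ and $\|\alpha\|_1\le2k$.

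Let $h\in\mathcal H$ be the lexicographically first extreme point of $\partial f(z)$. Put

$$g=(\alpha,\ A\alpha+2^{-3\ell}h),$$

and let $\hat g$ be $g/\|g\|_\infty$ truncated toward zero to $13\ell$ binary places. If $f(z)>0$ and $\bar x\in K$, then

$$2^\ell\langle g,x-\bar x\rangle=\langle\alpha,y-\bar y\rangle+2^{-3\ell}\langle h,z-\bar z\rangle\ge2^{-9\ell}-2k\,2^{-10\ell}.$$

Since $\|g\|_\infty\le2^\ell$, we obtain

$$\langle\hat g,x-\bar x\rangle\ge2^{-11\ell-1}-2d\,2^{-13\ell}>0.$$

Thus $\hat g$ is a valid normal wherever $f(z)>0$. At the remaining points outside $K$, use any valid normal.

Consider the auxiliary run that answers from $\hat g$ throughout the cube. It agrees with the real run until a point with $f(z)\le0$ is queried, and success requires such a query.

**2. Choosing $A$.** Pad the format so that $M\ge d\ell$, and set

$$t=\Big\lfloor\frac{c\,d\ell}{\log_2(2+M/(d\ell))}\Big\rfloor.$$

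There are at most $(2eM/t)^t$ ways to prescribe at most $t$ bits, with this quantity read as $1$ if $t=0$. For small $c$, it is at most $2^{d\ell/24}\le2^{(k-1)\ell/6}$.

Take $A$ standard Gaussian. For each index $i$ and sign, apply Lemma 6 with $n=k-1$. The offset $b$ is $\pm k$ times column $i$ of $A$, and each set of $\mathcal S$ prescribes at most $t$ bits of $\mathrm{enc}(\hat g)$. Sum over the $2k$ choices of index and sign and over the $2m\ell$ slopes in $\mathcal H$.

The leaves of a decision tree are disjoint members of $\mathcal S$. By Markov's inequality, we can therefore fix $A$, with entries bounded by $2^{\ell/2}$, so that every reply is $(t,\kappa)$-close to its version with $h=0$. Here $\kappa=Cd^2\ell\,2^{-\ell/6}$.

**3. Counting reads.** Suppose that $T\le(t+1)m\ell/5$. Apply Lemma 8 with one box per point. The reference laws do not depend on $f$, and an opening needs one ball query. Each query point of the simulated run is thus the output of a procedure covered by Lemma 5(b). The success probability is at most

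$$T\kappa+T2^{-\ell/6}<1/2.$$

Averaging gives a fixed instance on which the algorithm succeeds with probability below $1/2$. Hence $T>(t+1)m\ell/5$, which is the claimed bound.

For the bit oracle, all but $O(d\ell)$ digit positions of $\hat g$ are identically zero. The same argument applies with $M=O(d\ell)$. □

A deterministic algorithm can query only finitely many points within $T$ reads. For such algorithms the proof also permits real query points, as in Basu et al. (2025).

### 6.4 A Smooth Objective with Masks at All Scales

Fix $d\ge2$. Take $A$ and $t$ from Lemma 7, and put

$$P=\lfloor2^{c_0\ell/3}\rfloor,\qquad T_\ell=\lfloor(t+1)m\ell/5\rfloor.$$

For large $\ell$ we have $cd^2\ell^2\le T_\ell\le d^2\ell^2$.

**Proposition 9.** *There is a random $H\in\mathcal F_d$ on which every algorithm with $T_\ell$ probes of depth at most $P$ has gap greater than $2^{-64\ell}$ with probability $1-o(1)$. The error term tends to zero as $\ell\to\infty$, uniformly over algorithms. Almost surely, no probe falls on a jump point.*

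Theorem 2 follows by taking $\ell=\lfloor L/64\rfloor$ and averaging over $H$.

*Proof.* **1. The objective.** Write $\zeta=(y,z)\in\mathbb R^k\times\mathbb R^m$, and set

$$J=P+t,\qquad r_j=2^{-7\ell-j},\qquad\rho_j=2^{-\ell}r_j\qquad(0\le j\le J).$$

Draw $f$ from Lemma 5. Let $\bar f$ be its convolution with a fixed smooth probability kernel scaled to radius $r_0/2$. Then $\bar f$ is convex, and

$$|\bar f-f|\le r_0,\qquad\|\nabla\bar f\|\le1,\qquad\|\nabla^2\bar f\|\le C_d2^{7\ell}.$$

Let $\varphi$ be the tensor product of centered cubic B-splines. It is $C^2$, is supported in $[-2,2]^d$, and reproduces affine functions: $\sum_{B\in\mathbb Z^d}p(B)\varphi(\zeta-B)=p(\zeta)$ for every affine $p$ (de Boor, 1978). With independent coefficients $\omega_{j,B}$ uniform on $[-1,1]$, define

$$N(\zeta)=2^{-8\ell}\sum_{j=0}^J\rho_j^2\sum_{B\in\mathbb Z^d}\omega_{j,B}\,\varphi(\zeta/\rho_j-B),$$

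$$G(y,z)=\tfrac12\|y\|^2+\tfrac12\,2^{-7\ell}\|z\|^2+\bar f(z)+N(y,z).$$

For large $\ell$, we have $|N|\le2^{-7\ell}$ and $\|\nabla^2N\|\le C_d(J+1)2^{-8\ell}\le2^{-7\ell}$. So $G$ is convex and coercive, and $\|\nabla^2G\|\le C_d2^{7\ell}$. Comparison with the point $(0,z^\circ)$ gives

$$f(z)>0\quad\Longrightarrow\quad G(y,z)-\min G>2^{-6\ell}.\tag{1}$$

By (1) and Lemma 5(a), the minimizers of $G$ have norm at most $C_d$. Put

$$H(x)=2^{-58\ell}\,G\big(2^{25\ell}(x'+A^\top x''),\ 2^\ell x''\big).$$

Its Hessian and its minimizers have norm at most $C_d2^{-\ell}$, so $H\in\mathcal F_d$. With $\tau=2^{-24\ell}$,

$$\nabla H(x)=2^{-33\ell}\big(\nabla_yG,\ A\nabla_yG+\tau\nabla_zG\big).\tag{2}$$

For fixed $x$ and $i$, some coefficient $\omega_{0,B}$ enters $\partial_iH(x)$ with nonzero weight, because the splines reproduce affine functions. Hence $\partial_iH(x)$ has no atoms. Each seed of the algorithm gives a finite decision tree, so almost surely no probe falls on a jump point.

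**2. Extracting independent masks.** For the analysis only, draw nested grids of cubes with sides $r_0,\dots,r_J$, all translated by one uniform vector in $[0,r_0)^d$. Let $Q_j(\zeta)$ be the level-$j$ cube containing $\zeta$. Write $(y_Q,z_Q)$ for the center of a cube $Q$. Give every cube an independent copy $u_Q=(\alpha_Q,A\alpha_Q)$ of the vector in Lemma 7, and put $\eta=2^{-11\ell}$.

Let $Q$ be the level-$j$ cube containing the knot $\rho_jB$, and let $y_{j,B}$ be the $y$-part of that knot. Define modified coefficients

$$\omega'_{j,B}=\omega_{j,B}+\frac{\eta r_j\langle\alpha_Q,\ y_{j,B}-y_Q\rangle}{2^{-8\ell}\rho_j^2}.$$

Each shift has magnitude at most $2d\,2^{-\ell}$. A run touches at most $5^d(J+1)T_\ell$ coefficients. Condition on the grids and masks, and couple each coefficient when it is first touched. The original and modified runs then differ with probability at most $C_d(J+1)T_\ell2^{-\ell}=o(1)$.

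Call a point *safe* if, for every $j$, its $\ell_\infty$-distance from the level-$j$ grid walls exceeds $3\rho_j$. The original run is independent of the grids. It therefore queries an unsafe point with probability at most $6d(J+1)T_\ell2^{-\ell}=o(1)$. By the coupling, this probability is also $o(1)$ in the modified run.

At a safe point, all contributing level-$j$ knots lie in one cube. By affine reproduction, the modification adds exactly $\sum_j\eta r_j\alpha_{Q_j(\zeta)}$ to $\nabla_yG$ and nothing to $\nabla_zG$. By (2), the original run is therefore within total variation distance $o(1)$ of a run on the field

$$2^{-33\ell}\Big[V(\zeta)+\sum_{j=0}^J\eta r_ju_{Q_j(\zeta)}+\big(0,\tau\nabla\bar f(z)\big)\Big].\tag{3}$$

Here $V$ collects the quadratic terms and the original spline terms. This comparison holds for each fixed $f$.

Condition on the grids and on the coefficients $\omega$, which are independent of $f$ and of the masks. Then $V$ is known and can be absorbed into the shifts of the probes.

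**3. Few probes in one large cube reveal almost nothing.** Fix $f$ and a level-$0$ cube. Consider at most $t$ probes at points of this cube. For $0\le j\le J$, let $W_j$ be the field (3) with $\nabla\bar f(z)$ replaced by $\nabla\bar f(z_{Q_j(\zeta)})$. Let $W_{-1}$ omit this term.

On each level-$j$ cube $Q$, passing from $W_{j-1}$ to $W_j$ replaces $u_Q$ by $u_Q+(0,h_Q)$ for a fixed vector $h_Q$. Its norm satisfies

$$\|h_Q\|\le\frac{\tau}{\eta r_0}=2^{-6\ell}\quad(j=0),\qquad\|h_Q\|\le\frac{C_d\tau2^{7\ell}r_j}{\eta r_j}=C_d2^{-6\ell}\quad(j\ge1).$$

Condition on the masks at all other levels. The factor $2^{-33\ell}\eta r_j$ is a power of two below one, so a probe in $Q$ is a shifted probe of depth at most $P$ to its mask. Apply Lemma 7(b) and Lemma 8 with the level-$j$ cubes as boxes. None of these boxes is opened. Hence $W_{j-1}$ and $W_j$ are $\big(t,\ C_dt(P+t)2^{-c_0\ell}\big)$-close.

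In the units of the level-$0$ mask, $W_J$ differs from (3) by at most $C_d2^{-6\ell-J}$ at every point. Condition on all other masks. Since $J=P+t$, Lemma 7(a) shows that this difference changes the answers with probability at most $C_d2^{-6\ell}$.

On each level-$0$ cube, the field (3) is therefore $(t,\kappa)$-close to $W_{-1}$, where

$$\kappa=C_d\,t\,(P+t)^2\,2^{-c_0\ell}.$$

The choice of $P$ gives $T_\ell\kappa=o(1)$.

**4. Counting openings.** Apply Lemma 8 with the level-$0$ cubes as boxes and $W_{-1}$ as the reference, which does not depend on $f$. One ball query determines $\bar f$ on an opened cube, and hence the true law of that box. There are at most $m\ell/5$ openings. By Lemma 5(b), the report has $f(z)>0$ with probability $1-o(1)$. By (1), its gap for $H$ then exceeds $2^{-64\ell}$. □

### 6.5 One Fixed Objective

*Proof of Theorem 3.* Consider pairs $(F,x^*)$ in which $F$ is convex, $\nabla F$ is $1$-Lipschitz, and $F(x^*)=\min F=0$. They form a complete metric space under the distance

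$$\|x_1^*-x_2^*\|+\sup_x\frac{\|\nabla F_1(x)-\nabla F_2(x)\|}{1+\|x\|}.$$

Values and gradients at fixed points are continuous in this metric.

Let $\mathcal U_j$ be the set of pairs for which some $n\ge j$ has the following property. With probability greater than $1-2^{-j}$, none of the first $n$ probes falls on a jump point and $F(z_n)>\exp(-C\sqrt n/d)$. For a fixed seed and a fixed $n$, this event is an open condition on the pair. Fatou's lemma shows that $\mathcal U_j$ is open.

To prove density, take any pair $(F,x^*)$ and a small power of two $\theta$. Put

$$\tilde F(x)=\min_{\|e\|\le\theta}F(x+e).$$

This function is convex, has $1$-Lipschitz gradient, and vanishes within distance $\theta$ of $x^*$. Its gradient at $x$ is $\nabla F(x+e)$ for a minimizing $e$. With $H$ from Proposition 9, define

$$F_1(x)=(1-\theta)\tilde F(x)+\theta^3\Big[H\Big(\frac{x-x^*}{\theta}\Big)-\min H\Big].$$

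This function has $1$-Lipschitz gradient and attains its minimum $0$ within distance $\theta$ of $x^*$. The resulting pair is at distance at most $C\theta(1+\|x^*\|)$ from $(F,x^*)$, uniformly in $H$ and $\ell$.

A probe to $\nabla F_1$ is a shifted probe to $\nabla H$ of no greater depth. For $n=T_\ell$ and large $\ell$, the hypothesis gives $P(n)\le\lfloor2^{c_0\ell/3}\rfloor$. By Proposition 9, with probability $1-o(1)$ no probe falls on a jump point and

$$F_1(z_n)>\theta^32^{-64\ell}\ge2^{-65\ell}\ge\exp(-C\sqrt n/d).$$

For large $\ell$, some realization of $H$ therefore gives a pair in $\mathcal U_j$. So $\mathcal U_j$ is dense.

By Baire's theorem, some pair lies in every $\mathcal U_j$. Let $n_j$ be the corresponding rounds. The failure probabilities are summable, and the Borel–Cantelli lemma completes the proof. □

## 7 Discussion and Limitations

From dimension two onward, the root-exponential rate holds for gradient digits without any rule on how replies are consumed. Selective reading and randomization change the optimal exponent $\sqrt n/d$ by at most an absolute factor. For separating normals in dimension at least three, a different format of comparable length does not help either.

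Theorems 2 and 3 exclude function values. Our masks are large in the gradient but small in the value, so the proofs do not apply if digits of $F(x)$ can also be read selectively. The replies of Anonymous (2026) contain a value field, and we answer their question only for the gradient fields. We also count only reads. The dependence on $d$ of the total bit work, including arithmetic, is not determined here.

The smooth lower bound needs $\varepsilon$ small in terms of $d$, and it needs a bound on digit depth because the spline sum has finitely many scales. We do not know whether it extends to arbitrary formats. We also do not determine the optimal dependence on $M$ in Theorem 4 when $M$ is much larger than $dL$.

## A Proof of Lemma 5

**1. The function.** For $0\le q<\ell$ and $1\le i\le m$, independently draw a uniform sign $\sigma_{q,i}$ and an exponential variable $\xi_{q,i}$ of rate $2^\ell$. Put

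$$R_q=16^{-q},\qquad p_0=0,\qquad p_{q+1}=p_q+R_q\sigma_q,\qquad z^\circ=p_\ell.$$

Define

$$E_q(z)=\max_i\big(|z_i-p_{q+1,i}|-R_q\min\{\xi_{q,i},1/8\}\big),\qquad f(z)=\max_q4^{-q}\big(E_q(z)-R_q/4\big).$$

We have $\|p_{q'}-p_{q+1}\|_\infty\le R_q/15$ for $q'>q$. Hence

$$f(z^\circ)\le-\tfrac{11}{60}\,64^{1-\ell}\le-10\cdot2^{-6\ell}.$$

Level $0$ gives $f(z)\ge\|z-p_1\|_\infty-3/8$. This proves (a).

For $q'>q$ we also have $E_{q'}\le E_q+R_q/4$. Wherever $E_q\ge R_q/2$, it follows that

$$4^{-q'}\big(E_{q'}-R_{q'}/4\big)\le4^{-q-1}\big(E_q+R_q/4\big)\le4^{-q}\big(E_q-R_q/4\big).\tag{4}$$

So level $q$ dominates all later levels there.

**2. Answering a ball query.** Given a center $z$, let $q$ be the first level with unrevealed pairs $(\sigma_{q,i},\xi_{q,i})$. Reveal these pairs in decreasing order of

$$V_i=|z_i-p_{q,i}|+R_q-R_q\xi_{q,i}.$$

Call a pair *wrong* if $\sigma_{q,i}\ne\operatorname{sgn}(z_i-p_{q,i})$. Stop at the first newly revealed wrong pair, and call its value $V^*$. If the level is exhausted without one, continue at the next level. Answer with the maximum of all pieces of $f$ revealed so far.

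This answer is correct if all $\xi_{q,i}\le1/8$ and every unrevealed pair at the stopping level has $V_i\le V^*-2^{1-7\ell}$. Indeed, $V_i$ bounds term $i$ of $E_q(z)$ from above, with equality for a wrong pair. The wrong pair thus dominates the unrevealed terms of its level throughout the ball. Since $V^*\ge7R_q/8$, inequality (4) also applies throughout the ball.

Run the procedure on these answers. Given the history, the unrevealed pairs are independent and their signs are uniform. Each unrevealed $\xi$ is conditioned only on exceeding a known number. By memorylessness, the margin condition fails at one query with probability at most

$$m\,2^\ell\,2^{1-7\ell}/R_q\le m\,2^{1-2\ell}.$$

Some $\xi_{q,i}$ exceeds $1/8$ with probability at most $m\ell\exp(-2^\ell/8)$.

**3. Success is unlikely.** Apply the revealing rule once more at the output $z$. When all $\xi_{q,i}\le1/8$, a wrong pair implies $f(z)>0$. So a successful output reveals all $m\ell$ pairs, and at most $m\ell/5$ of them were wrong when revealed.

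The successive outcomes, wrong or not, are independent fair bits. By Hoeffding's inequality, this event has probability at most $e^{-0.18m\ell}$. Adding the exceptional probabilities from step 2 gives a total of at most $2^{-\ell/6}$. □

## B Proof of Lemma 6

Write $h=r_*e$, where $e$ is a unit vector and $0\le r_*\le2^{-3\ell}$. Put $p_S(r)=\pi_S(re)$. Fix a real even Schwartz function $\psi$ on $\mathbb R$ whose Fourier transform equals one on $[-1,1]$. Set $\lambda=4^\ell$ and $\psi_\lambda(r)=\lambda\psi(\lambda r)$.

**1. Low frequencies.** For a disjoint family $\mathcal P$, we have $\sum_{S\in\mathcal P}p_S\le1$. Therefore

$$\sum_{S\in\mathcal P}\big|(p_S*\psi_\lambda)(r_*)-(p_S*\psi_\lambda)(0)\big|\le\lambda r_*\|\psi'\|_1\le C2^{-\ell}.\tag{5}$$

**2. High frequencies.** Fix $S$ and $r\in\{0,r_*\}$. Then

$$X:=p_S(r)-(p_S*\psi_\lambda)(r)=\mathbb E_a\,\phi(a,Aa+b+re),$$

where

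$$\phi(a,w)=\mathbf 1_S(a,w)-\int\mathbf 1_S(a,w-ve)\,\psi_\lambda(v)\,dv,\qquad|\phi|\le C.$$

Expand $X^2$ using independent copies $a,a'$. Given $a$, $a'$, and $Aa+b$, the vector $Aa'+b$ is Gaussian with covariance $\varsigma^2I_m$, where

$$\varsigma=\operatorname{dist}\big((a',s),\ \mathbb R(a,s)\big)\ge\frac{\|a-a'\|}{\sqrt{n+1}}.$$

Let $\gamma_\varsigma$ be the centered Gaussian density on $\mathbb R$ with variance $\varsigma^2$. Integrating first along $e$ bounds the conditional expectation of $\phi(a',Aa'+b+re)$ in absolute value by

$$\|\gamma_\varsigma-\gamma_\varsigma*\psi_\lambda\|_1\le Ce^{-(\lambda\varsigma)^2/4}\qquad(\lambda\varsigma\ge1).$$

To verify this inequality, rescale to unit variance. The Fourier transform of the difference is $e^{-\xi^2/2}[1-\hat\psi(\xi/(\lambda\varsigma))]$, which vanishes for $|\xi|\le\lambda\varsigma$. Now use $\|w\|_1\le C(\|\hat w\|_2+\|\hat w'\|_2)$, which follows from Cauchy–Schwarz and Plancherel.

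The event $\|a-a'\|_\infty\le2^{-\ell}$ has probability at most $2^{-n(\ell-1)}$. Outside it, $\lambda\varsigma\ge2^\ell/\sqrt{n+1}$. Hence

$$\mathbb E_{A,b}X^2\le C2^{-n(\ell-1)}+C\exp\Big(-\frac{4^\ell}{4(n+1)}\Big)\le C2^{-2n\ell/3}.$$

The sum of $\mathbb E|X|$ over all $S\in\mathcal S$ and both values of $r$ is at most $C2^{-n\ell/6}$. Together with (5), this proves the lemma. □

## C Proof of Lemma 7

Shifted probes form an infinite family, so Lemma 6 does not apply directly. We reduce them to ordinary digits in a window of $O(\ell)$ positions, and then move that window through all scales.

**1. Choosing $A$.** Draw standard Gaussian $A\in\mathbb R^{m\times k}$ and $b\in\mathbb R^m$. With probability at least $3/4$, their entries are bounded by $C_d$ and all $k\times k$ minors of $\binom{I}{A}$ have magnitude at least $1/C_d$. Fix a power of two $D$, depending only on $d$, such that on this event

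$$W=\tfrac12\mathbf 1+D^{-1}(a,Aa+b+h)\in[0,1)^d\qquad(a\in[0,1]^k,\ \|h\|\le1).$$

Let $\mathcal S$ consist of the sets that prescribe at most $40t$ digits of $W$, chosen among the first $7\ell$ digits of each coordinate. For a small absolute $c_0$,

$$|\mathcal S|\le\Big(\frac{14e\,d\ell}{40t}\Big)^{40t}\le2^{k\ell/6}.$$

Let $v,v'$ be independent and uniform on $[0,1]^m$, and put

$$h_0=2^{-5\ell}v,\qquad h_1=h_0+2^{-4\ell}v'.$$

By Lemma 6 and Markov's inequality, we can fix $(A,b)$ in the event above with

$$\mathbb E_{v,v'}[\Delta(h_0)+\Delta(h_1)]\le C2^{-\ell/6}.\tag{6}$$

**2. One window.** We claim that, for probes of any depth,

$$(a,Aa+h_0)\ \text{ and }\ (a,Aa+h_1)\ \text{ are }\ (t,\ C_d2^{-c_0\ell})\text{-close}.\tag{7}$$

The family of probes is invariant under translation and under scaling by powers of two. We may therefore probe the corresponding vectors $W$. Under either law, any $k$ coordinates of $W$ have joint density at most $C_d$, by the bound on the minors.

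Almost surely, each probe is decided by at most two comparisons of a fractional part $\{2^jW_i\}$, with $j\ge0$, against a known number. Decide a comparison by reading digits $j+1,j+2,\dots$ of $W_i$ until one disagrees with the corresponding digit of that number. Count only digits that have not been read before.

Among the first $40t$ new digits, at most $2t$ are disagreements. For a deterministic strategy, the places of the disagreements in this sequence determine the positions and values of all these digits. So the event that $40t$ new digits are read is covered by at most $(20e)^{2t}\le2^{12t}$ events, each prescribing $40t$ digits.

Since $k\ge d/2$, at least $20t$ of the prescribed digits lie in some $k$ coordinates. Each such event therefore has probability at most $C_d2^{-20t}$. Stopping after $40t$ new digits changes the answers with probability at most $C_d2^{-8t}$.

Given $v'$, the vector $W$ is uniform on a parallelepiped of width at least $2^{-5\ell}/C_d$. The dyadic cubes of side $2^{-7\ell}$ that meet its boundary carry probability at most $C_d2^{-2\ell}$. At this cost in total variation, we may replace all digits beyond position $7\ell$ by independent fair coins.

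For fixed coins, what remains is a decision tree whose leaves are disjoint members of $\mathcal S$. Now (6) gives (7).

**3. The mask and its stability.** Let $a_0,a_1,\dots$ be independent and uniform on $[0,1]^k$, and set

$$\alpha=\sum_{r\ge0}2^{-r\ell}a_r,\qquad u=(\alpha,A\alpha).$$

Each coordinate of $u$ is bounded by $C_d$ and has density at most $C_d$. A deterministic $t$-probe strategy has fewer than $2^t$ possible probes. Each has at most $C_d2^P$ jump points within distance one of this range. An answer can change only if the probed coordinate is within $\delta$ of a jump point. A union bound proves (a).

**4. Moving through the scales.** Put $u_r=u+(0,2^{-r\ell}v)$. For $r\ge4$, condition on every $a_j$ except $a_{r-4}$, and rescale by $2^{(r-4)\ell}$. By (7),

$$u_{r+1}\ \text{ and }\ u_{r+1}+(0,2^{-r\ell}v')\ \text{ are }\ (t,\ C_d2^{-c_0\ell})\text{-close}.$$

The second vector is within total variation distance $m2^{-\ell}$ of $u_r$. Indeed, its smaller uniform term moves the larger uniform cube by at most a fraction $2^{-\ell}$ of a side in each coordinate.

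For $R=P+t+4$, part (a) shows that $u$ and $u_R$ are $(t,C_d2^{-4\ell})$-close. Summing over $4\le r<R$ shows that $u$ and $u_4$ are $\big(t,\ C_d(P+t)2^{-c_0\ell}\big)$-close. The same holds after translating both by $(0,h)$.

Finally, if $\|h\|\le2^{-5\ell}$, then $u_4$ and $u_4+(0,h)$ are within total variation distance $m2^{-\ell}$. The triangle inequality proves (b). □
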